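\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand\R{\mathbb R}
\newcommand\BB{\mathcal B}
\newcommand\DD{\mathcal D}
\newcommand\KK{\mathcal K}
\newcommand\LL{\mathcal L}
\newcommand\NN{\mathcal N}
\newcommand\TT{\mathcal T}
\newcommand\WW{\mathcal W}
\newcommand\Qh{\widehat Q}
\newcommand\one{\mathbf 1}
\newcommand\dd{\,\mathrm d}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\dual[2]{\langle#1,#2\rangle}
\newcommand\wstar{\stackrel\star\rightharpoonup}
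\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\title{No-Gap Second-Order Conditions\\ without Semicontinuity or Mosco Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christof and Wachsmuth characterized quadratic growth in constrained optimization by means of a directional curvature functional. Their theorem assumes a weak-$\star$ lower semicontinuous Hessian, a non-degeneracy condition, and either upper semicontinuity of the Hessian or Mosco regularity of the admissible set. We remove all three hypotheses by letting the curvature depend also on the defect of weak-$\star$ convergence, and we show that no functional of the direction alone can achieve this. We then evaluate the resulting condition for several classes of sets. In particular, we characterize quadratic growth in $L^2$ explicitly for elliptic problems with the control in the leading coefficient.
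\end{abstract}

\section{Introduction}

Our purpose is to characterize quadratic growth for the problem
\begin{equation}\label{eq:P}\tag{P}
\text{Minimize } J(x)\quad\text{subject to } x\in C
\end{equation}
in a dual Banach space $X$, assuming only a second-order expansion of $J$. The starting point is the no-gap theorem of Christof and Wachsmuth \cite[Theorem~4.5]{CW}. They attach a directional curvature functional $Q$ to the set $C$, a stationary point $\bar x$ and the gradient $\varphi=J'(\bar x)$, and they prove that quadratic growth at $\bar x$ is equivalent to
\begin{equation}\label{eq:old}
Q(h)+J''(\bar x)h^2>0\quad\text{for all critical directions }h\neq0 .
\end{equation}
The theorem has three hypotheses. The Hessian must be weak-$\star$ lower semicontinuous, a non-degeneracy condition must hold, and either the Hessian must also be upper semicontinuous or $C$ must be Mosco regular.

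A simple case shows why some hypothesis is needed. Let $C$ be the unit sphere of $\ell^2$ and $J(x)=\dual{\bar x}{x}+\norm{x-\bar x}^2$. Then $J(x)-J(\bar x)=\frac12\norm{x-\bar x}^2$ on $C$. The value $Q(h)$ is the smallest limit of $\frac2{t_k}\dual{\varphi}{h_k}=-\norm{h_k}^2$ over points $\bar x+t_kh_k\in C$ with $t_k\searrow0$ and $h_k\rightharpoonup h$. It therefore equals $-\infty$ for every critical $h$. The part of $h_k$ that disappears in the weak limit is counted in the curvature, but not in the Hessian.

We keep track of this part by a \emph{defect} $\Lambda$, which records the limits of $B(h_k)-B(h)$ for a class of quadratic forms $B$. This leads to an extended curvature functional $\Qh(h,\Lambda)$, which is the same for all Hessians in the class. Our main result, Theorem~\ref{thm:main}, states without any of the three hypotheses that quadratic growth is equivalent to
\begin{equation}\label{eq:new}
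\Qh(h,\Lambda)+J''(\bar x)h^2+\Lambda(J''(\bar x))>0\quad\text{for all }(h,\Lambda)\neq0 .
\end{equation}
The non-strict inequality is necessary for local optimality, and the theorem also identifies the best growth constant. The additional variable cannot be avoided, even for compact convex sets and Legendre forms (Proposition~\ref{prop:impossible}).

The abstract proof is a short compactness argument, as in \cite{CW}. Most of our work goes into turning \eqref{eq:new} into conditions that contain no defects. The principal application covers, for instance, the problem
\[
\text{Minimize }\tfrac12\norm{y-y_d}_{L^2}^2+\tfrac\gamma2\norm{u-u_d}_{L^2}^2
\quad\text{subject to } -\dive(u\nabla y)=f,\quad y\in H_0^1(\Omega),\quad \alpha\le u\le\beta,
\]
where $0<\alpha<\beta$ and $\Omega\subset\R^d$, $d\ge2$. Let $\bar u$ be stationary, with state $\bar y$, adjoint state $\bar p$ and reduced gradient $\psi$, and let $\bar u$, $u_d$, $\nabla\bar y$, $\nabla\bar p$ be continuous on $\bar\Omega$. We prove that quadratic growth in $L^2$ holds if and only if the second variation is positive on the non-zero critical directions and, for some $c>0$,
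\begin{equation}\label{eq:introW}
\psi\,(s-\bar u)+\frac12\Bigl(\gamma-\frac{|\nabla\bar y||\nabla\bar p|-\nabla\bar y\cdot\nabla\bar p}{s}\Bigr)(s-\bar u)^2\ge c\,(s-\bar u)^2
\quad\text{in }\bar\Omega\text{ for all }s\in[\alpha,\beta].
\end{equation}
Costs involving $|\nabla y|^2$ and weights of either sign are covered as well. For such problems, $Q$ can be identically $-\infty$ on the critical cone although quadratic growth holds.

We turn to earlier work. The classical theory rests on Legendre forms together with polyhedricity or second-order regularity \cite{BS,Wn}; see \cite{MMS,Ioffe} for later developments in finite dimensions and in Banach spaces. The approach of \cite{CW} was extended to sums $F+G$ with non-smooth $G$ in \cite{WW,BW} and applied to spaces of measures in \cite{WWa}. The closest abstract result is \cite[Theorem~2.20]{BW}, see also \cite[Theorem~4.3]{WWa}. There, non-degeneracy becomes part of the equivalence, but semicontinuity of $F''$ is still assumed. One can always meet this assumption by moving terms from $F$ into $G$. The second subderivative of $G$ then depends on these terms, and both it and the non-degeneracy condition remain to be evaluated.

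Describing weak convergence by defects is a standard idea in the theory of PDEs. We use the H-measures of Tartar \cite{Tartar} and G\'erard \cite{Gerard} and the div--curl argument of Murat and Tartar \cite{Murat}. Strong local minimizers are treated by a second variation and a Weierstrass-type condition in \cite{GM} for variational integrals and in \cite{BBS} for semilinear control problems. For controls in the coefficient, variations on ellipses and strips go back to Lurie \cite{Lurie}. Inequality \eqref{eq:introW} with $c=0$ is the known maximum principle, see \cite{LY1,DW}, and second-order necessary conditions are given in \cite{LY2}. We are not aware of an earlier no-gap result for $L^2$-local minimizers of these problems.

The paper is organized as follows. Section~\ref{sec:setting} fixes the setting and recalls the theorem of \cite{CW}. Section~\ref{sec:functional} introduces the extended curvature functional, and Section~\ref{sec:conditions} contains the abstract optimality conditions.

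In Section~\ref{sec:classical}, we recover the known theorem and show that defects are unavoidable. We then derive no-gap conditions in Hilbert spaces for convex sets without Mosco regularity, and for polyhedric sets and finitely many constraints without semicontinuity.

Section~\ref{sec:examples} treats box constraints with singular integral Hessians, and controls in the coefficient. Section~\ref{sec:conclusion} names some open cases.

\section{Setting, Notation and the Known Theorem}\label{sec:setting}

The following is assumed in all sections.

\begin{assumption}[Standing Assumptions]\label{asm:standing}~
\begin{enumerate}
\item $X\ne\{0\}$ is the dual of a separable Banach space $Y$, the set $C\subset X$ is closed, $\bar x\in C$ and $\varphi\in Y$. We call $\{(t_k,h_k)\}$ \emph{admissible with direction $h$} if $t_k\searrow0$, $\bar x+t_kh_k\in C$ and $h_k\wstar h$.
\item $J\colon C\to\R$, and there is a bounded quadratic form $J''$ on $X$ such that, along every admissible sequence,
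\begin{equation}\label{eq:taylor}
J(\bar x+t_kh_k)=J(\bar x)+t_k\dual{\varphi}{h_k}+\tfrac12t_k^2J''(h_k)+o(t_k^2).
\end{equation}
\item $\dual\varphi h\ge0$ for the direction $h$ of every admissible sequence.
\end{enumerate}
\end{assumption}

Items (i) and (ii) are \cite[Assumptions~2.1 and~4.1]{CW}, with $J''(h)$ standing for $J''(\bar x)h^2$. Item (iii) is the first-order necessary condition \cite[Theorem~4.2]{CW}. The \emph{critical cone} $\KK$ consists of the directions $h$ of admissible sequences with $\dual\varphi h=0$. We put
\[
\bar c:=\liminf_{C\setminus\{\bar x\}\ni x\to\bar x}\frac{2\,(J(x)-J(\bar x))}{\norm{x-\bar x}^2}\in[-\infty,\infty],
\]
with $\bar c=\infty$ if $\bar x$ is isolated. \emph{Quadratic growth} means $\bar c>0$, and local optimality implies $\bar c\ge0$. Weak and weak-$\star$ (semi)continuity are always meant sequentially, and $\inf\emptyset=\infty$.

Set
\[
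Q(h):=\inf\Bigl\{\liminf_{k\to\infty}\tfrac2{t_k}\dual\varphi{h_k}\;:\;\{(t_k,h_k)\}\text{ is admissible with direction }h\Bigr\}.
\]
Outside $\KK$ we have $Q=\infty$. On $\KK$, the substitution $h_k=h+\frac12t_kr_k$ shows that $Q$ is the functional of \cite[Definition~3.1]{CW}. The set $C$ is \emph{Mosco regular} if, for each $h\in\KK$, the infimum is attained by a sequence with $h_k\to h$ in norm. The \emph{non-degeneracy condition} reads
\begin{equation}\label{eq:NDC}\tag{NDC}
\liminf_{k\to\infty}\Bigl(\tfrac2{t_k}\dual\varphi{h_k}+J''(h_k)\Bigr)>0
\quad\text{for all admissible sequences with }\norm{h_k}=1,\ h_k\wstar0.
\end{equation}

\begin{theorem}[{\cite[Theorem~4.5]{CW}}]\label{thm:CW}
Let $J''$ be weak-$\star$ lower semicontinuous and let \eqref{eq:NDC} hold. Suppose also that $J''$ is weak-$\star$ upper semicontinuous or that $C$ is Mosco regular. Then quadratic growth is equivalent to $Q+J''>0$ on $\KK\setminus\{0\}$.
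\end{theorem}

\section{The Extended Curvature Functional}\label{sec:functional}

We first fix the class of Hessians that is to be treated.

\begin{assumption}[Class of Hessians]\label{asm:B}
$\BB$ is a vector space of functions on $X$, spanned by $N:=\norm\cdot^2$ and by bounded quadratic forms. It has a countable subset $\BB_0\ni N$ with the following property. If $h_k$ converges weak-$\star$ and $B(h_k)$ converges for all $B\in\BB_0$, then $B(h_k)$ converges for all $B\in\BB$.
\end{assumption}

An example is the span of $N$, of countably many arbitrary bounded quadratic forms, and of all weak-$\star$ continuous ones. Every given Hessian thus lies in such a class.

\begin{definition}
A sequence $\{h_k\}\subset X$ \emph{generates} the pair $(h,\Lambda)$, where $h\in X$ and $\Lambda\colon\BB\to\R$ is linear, if
\[
h_k\wstar h\qquad\text{and}\qquad B(h_k)\to B(h)+\Lambda(B)\quad\forall B\in\BB .
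\]
We call $\Lambda$ the \emph{defect}, denote the set of generated pairs by $\DD$, and put $|(h,\Lambda)|^2:=\norm h^2+\Lambda(N)$. The \emph{extended curvature functional} $\Qh\colon\DD\to[-\infty,\infty]$ is
\[
\Qh(h,\Lambda):=\inf\Bigl\{\liminf_{k\to\infty}\tfrac2{t_k}\dual\varphi{h_k}\;:\;\{(t_k,h_k)\}\text{ is admissible and }\{h_k\}\text{ generates }(h,\Lambda)\Bigr\}.
\]
\end{definition}

For the sphere in the introduction, $\Qh(h,\Lambda)=-\norm h^2-\Lambda(N)$ wherever $\Qh<\infty$.

\begin{lemma}\label{lem:basic}~
\begin{enumerate}
\item Every bounded sequence has a subsequence that generates a pair.
\item A pair $(h,\Lambda)\in\DD$ is determined by $h$ and $\Lambda|_{\BB_0}$.
\item $|(h,\Lambda)|\ge\norm h$, and $|(h,\Lambda)|=0$ only if $(h,\Lambda)=0$.
\item $Q(h)=\inf\{\Qh(h,\Lambda):(h,\Lambda)\in\DD\}$. In particular, $\Qh(h,\Lambda)=\infty$ if $h\notin\KK$.
\end{enumerate}
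\end{lemma}
\begin{proof}
Item (i) follows from the Banach--Alaoglu theorem and a diagonal argument over $\BB_0$. For (ii), interlace two generating sequences and apply Assumption~\ref{asm:B}. Item (iii) holds because $|(h,\Lambda)|=\lim\norm{h_k}$. For (iv), pass to a subsequence that realizes the lower limit and use (i).
\end{proof}

Since the defect controls the norm of a generating sequence, the next lemma does not need the uniform bound that is assumed in \cite[Lemma~3.3]{CW}.

\begin{lemma}\label{lem:lsc}
Let $(h_n,\Lambda_n)\in\DD$, $h_n\wstar h$ and $\liminf_n\Qh(h_n,\Lambda_n)<\infty$. Suppose that $B(h_n)+\Lambda_n(B)$ converges for every $B\in\BB_0$. Then there is $(h,\Lambda)\in\DD$ such that these limits equal $B(h)+\Lambda(B)$, and
\[
\Qh(h,\Lambda)\le\liminf_{n\to\infty}\Qh(h_n,\Lambda_n).
\]
Moreover, the infimum defining $\Qh$ is attained wherever $\Qh<\infty$.
\end{lemma}
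\begin{proof}
We may assume that the values $\Qh(h_n,\Lambda_n)$ are less than $\infty$ and converge to their lower limit. Let $\{y_i\}$ be dense in $Y$ and write $\BB_0=\{B_1,B_2,\dots\}$ with $B_1=N$. From an almost optimal sequence for $(h_n,\Lambda_n)$, pick a member $(t_n,g_n)$ such that $t_n<\min\{t_{n-1},1/n\}$,
\[
\tfrac2{t_n}\dual\varphi{g_n}\le\max\{\Qh(h_n,\Lambda_n),-n\}+\tfrac1n,
\]
and $|\dual{y_i}{g_n-h_n}|+|B_i(g_n)-B_i(h_n)-\Lambda_n(B_i)|\le1/n$ for $i\le n$. The case $i=1$ shows that $\{g_n\}$ is bounded. Hence $g_n\wstar h$, and $\{g_n\}$ generates a pair with the stated properties. Applying this to a constant sequence of pairs and using Lemma~\ref{lem:basic}(ii) gives the last claim.
\end{proof}

\section{Second-Order Conditions for Arbitrary Hessians}\label{sec:conditions}

From now on, $\BB$ is chosen such that $J''\in\BB$. We write
\[
S(h,\Lambda):=\Qh(h,\Lambda)+J''(h)+\Lambda(J''),\qquad(h,\Lambda)\in\DD .
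\]
If an admissible sequence generates $(h,\Lambda)$, then \eqref{eq:taylor} becomes
\begin{equation}\label{eq:key}
\frac{2\,(J(\bar x+t_kh_k)-J(\bar x))}{t_k^2}=\frac2{t_k}\dual\varphi{h_k}+J''(h)+\Lambda(J'')+o(1).
\end{equation}

\begin{theorem}[Necessary Condition]\label{thm:nec}
If $c\in\R$ and $\bar c\ge c$, then $S(h,\Lambda)\ge c\,|(h,\Lambda)|^2$ on $\DD$.
\end{theorem}
\begin{proof}
Let $c'<c$. For large $k$, the left-hand side of \eqref{eq:key} is at least $c'\norm{h_k}^2$. Take the lower limit, then the infimum over all sequences, and let $c'\nearrow c$.
\end{proof}

\begin{theorem}[Sufficient Condition]\label{thm:suff}
If $\bar c<\infty$, then there is $(h,\Lambda)\in\DD$ with $|(h,\Lambda)|=1$ and $S(h,\Lambda)\le\bar c$. In particular, $S>0$ on $\DD\setminus\{0\}$ implies quadratic growth.
\end{theorem}
\begin{proof}
Let $\{x_k\}$ realize the lower limit $\bar c$, and put $t_k:=\norm{x_k-\bar x}$ and $h_k:=(x_k-\bar x)/t_k$. By Lemma~\ref{lem:basic}(i), a subsequence is admissible and generates a pair with $|(h,\Lambda)|=1$. Now \eqref{eq:key} gives $S(h,\Lambda)\le\bar c$.
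\end{proof}

The two statements together give the main result.

\begin{theorem}[No-Gap Condition without Additional Hypotheses]\label{thm:main}
We have
\[
\bar c=\min\{S(h,\Lambda):(h,\Lambda)\in\DD,\ |(h,\Lambda)|=1\}.
\]
If $\bar x$ is a local minimizer of \eqref{eq:P}, then $S\ge0$ on $\DD$. Quadratic growth holds if and only if $S>0$ on $\DD\setminus\{0\}$.
\end{theorem}

\begin{remark}
The objective enters $\Qh$ only through $\varphi$, so one computation serves all Hessians in $\BB$. The size of the defect depends on the class. For multiples of the squared norm plus compact forms on a Hilbert space, it is the single number $\Lambda(N)$. In Section~\ref{sec:examples}, it is an H-measure or a pair of measures.
\end{remark}

\section{How the New Conditions Relate to the Existing Theory}\label{sec:classical}

A quadratic form $B$ on a Hilbert space is a \emph{Legendre form} if it is weakly lower semicontinuous and if $h_k\rightharpoonup h$ and $B(h_k)\to B(h)$ imply $h_k\to h$. Equivalently, it is the sum of a coercive form and a form of finite rank \cite[Proposition~3.79]{BS}.

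\subsection{The Role of the Three Hypotheses}

\begin{proposition}\label{prop:NDC}
Condition \eqref{eq:NDC} holds if and only if $S(0,\Lambda)>0$ for all $(0,\Lambda)\in\DD\setminus\{0\}$. Moreover, Theorem~\ref{thm:CW} is a consequence of Theorem~\ref{thm:main}.
\end{proposition}
\begin{proof}
A sequence violating \eqref{eq:NDC} has a subsequence generating a pair with $\Lambda(N)=1$ and $S(0,\Lambda)\le0$. Conversely, let $S(0,\Lambda)\le0$ and $\Lambda\neq0$, and let $\{(t_k,h_k)\}$ attain $\Qh(0,\Lambda)$. Then $\lim\norm{h_k}>0$, and a subsequence of $(t_k\norm{h_k},h_k/\norm{h_k})$ violates \eqref{eq:NDC}.

Now assume the hypotheses of Theorem~\ref{thm:CW}. Lower semicontinuity gives $\Lambda(J'')\ge0$, so $S(h,\Lambda)\ge Q(h)+J''(h)$. Thus \eqref{eq:old} and \eqref{eq:NDC} imply $S>0$ on $\DD\setminus\{0\}$. Conversely, quadratic growth gives $S(h,\Lambda)\ge c\norm h^2$ for some $c>0$. If $J''$ is upper semicontinuous, then $\Lambda(J'')\le0$, and the infimum over $\Lambda$ yields \eqref{eq:old}. If $C$ is Mosco regular, then $Q(h)=\Qh(h,0)$ on $\KK$, and we take $\Lambda=0$.
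\end{proof}

One might hope to drop the third hypothesis by redefining $Q$ on $X$. This is not possible.

\begin{proposition}[Defects Cannot Be Avoided]\label{prop:impossible}
There are a separable Hilbert space $X$, a compact convex set $C\ni0$ and $\varphi\in X$ with $\dual\varphi\cdot\ge0$ on $C$, such that no function $q\colon X\to[-\infty,\infty]$ has the following property: for every Legendre form $B$, the objective $\dual\varphi\cdot+\frac12B$ grows quadratically on $C$ at $0$ if and only if $q+B>0$ on $X\setminus\{0\}$.
\end{proposition}
\begin{proof}
Let $X=\R\times\R\times\ell^2$, $\varphi=(1,0,0)$ and
\[
C:=\Bigl\{(s,r,z):\ z_k\ge0,\quad\sum_k2^kz_k\le1,\quad r=\sum_kz_k,\quad s=\frac14\sum_k2^{-k}z_k\Bigr\}.
\]
This is a continuous linear image of a compact convex subset of $\ell^1$. We claim that
\begin{equation}\label{eq:dichotomy}
s+24\sum_{k\ge n}z_k^2\ge r^2\qquad\text{if }(s,r,z)\in C\text{ and }16r\le2^{-n}.
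\end{equation}
We may assume $s<r^2$. The indices with $2^{-k}\le r/4$ contribute at most $r/4$ to $\sum_kz_k$. Those with $2^{-k}\ge16r$ contribute at most $4s/(16r)\le r/4$. At most six indices remain, all larger than $n$, and they contribute at least $r/2$. The Cauchy--Schwarz inequality gives \eqref{eq:dichotomy}.

By \eqref{eq:dichotomy}, each of the Legendre forms
\[
B_n(s,r,z):=s^2-r^2+\tfrac18\norm z^2+48\sum_{k\ge n}z_k^2
\]
produces quadratic growth. If $q$ existed, then $q+\lim_nB_n\ge0$ on $X\setminus\{0\}$. The Legendre form
\[
B:=\lim_nB_n+\tfrac18N=\tfrac98s^2-\tfrac78r^2+\tfrac14\norm z^2
\]
would therefore produce quadratic growth too. However, at the points of $C$ with $z=2^{-k}e_k$ we have $s+\frac12B=-\frac1{16}r^2+O(r^4)$.
\end{proof}

All problems in this proof satisfy the first two hypotheses of Theorem~\ref{thm:CW}, see \cite[Lemma~5.1]{CW}.

\subsection{Convex, Polyhedric and Second-Order Regular Constraints}

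In the rest of the paper, $X$ is a separable Hilbert space. If $h_k\rightharpoonup h$, then $B(h_k)-B(h)-B(h_k-h)\to0$ for every bounded quadratic form $B$. Hence $\DD=X\times\DD_0$, where $\DD_0$ is the cone of defects of weakly null sequences. Adding a norm convergent sequence to $\{h_k\}$ does not change the defect.

We first remove Mosco regularity for convex sets and Legendre forms. After passing to an equivalent inner product, every Legendre form can be written as $\norm h^2-|Ah|^2$ with a bounded linear map $A\colon X\to\R^m$. We identify $\varphi$ with its Riesz representative for that inner product. The argument is an instance of Toland's duality \cite{Toland}.

\begin{theorem}[No-Gap Condition for Arbitrary Convex Sets]\label{thm:convex}
Let $C$ be convex and $J''(h)=\norm h^2-|Ah|^2$. For $v\in X$, put
\[
R(v):=\norm v^2-\liminf_{t\searrow0}\frac{\dist(\bar x-\varphi+tv,C)^2-\norm\varphi^2+2t\dual\varphi v}{t^2}.
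\]
Local optimality implies $R(A^*\eta)\le|\eta|^2$ for all $\eta\in\R^m$. Quadratic growth holds if and only if the inequality is strict for all $\eta\ne0$.
\end{theorem}
\begin{proof}
Expanding the squared distance gives
\[
R(v)=\limsup_{t\searrow0}\ \max_{\bar x+th\in C}\Bigl(2\dual vh-\norm h^2-\tfrac2t\dual\varphi h\Bigr).
\]
Here $\dual\varphi h\ge0$ by convexity and $h=0$ is feasible, so the maximizers satisfy $\norm h\le2\norm v$. By the definition of $\Qh$,
\[
R(v)\ge2\dual vh-|(h,\Lambda)|^2-\Qh(h,\Lambda)\qquad\forall(h,\Lambda)\in\DD.
\]
Equality holds for a pair generated by maximizers along a sequence $t_k$ that realizes the upper limit. Since $\Lambda(J'')=\Lambda(N)$, we obtain
\[
|\eta|^2-R(A^*\eta)=\min_{(h,\Lambda)\in\DD}\bigl(S(h,\Lambda)+|\eta-Ah|^2\bigr).
\]
Note that $\Qh\ge0$ and $S(0,0)=0$. The minimum is non-negative if $S\ge0$, and it is positive for $\eta\ne0$ if $S>0$ on $\DD\setminus\{0\}$. If $S(h,\Lambda)\le0$ for a non-zero pair, then $|Ah|\ge|(h,\Lambda)|>0$, and the minimum is non-positive for $\eta=Ah$. Theorem~\ref{thm:main} completes the proof.
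\end{proof}

Next, let $C$ be convex and polyhedric at $\bar x$. We only use that the directions $w\in\KK$ with $\bar x+\tau w\in C$ for some $\tau>0$ are dense in $\KK$.

\begin{lemma}\label{lem:poly}
In this situation, $\Qh(h+w,\Lambda)\le\Qh(h,\Lambda)$ for all $w\in\KK$ and $(h,\Lambda)\in\DD$.
\end{lemma}
\begin{proof}
Let $\{(t_k,h_k)\}$ be admissible and generate $(h,\Lambda)$. Choose $w_j\in\KK$ and $\tau_j>0$ with $w_j\to w$ and $\bar x+\tau_jw_j\in C$. Let $j(k)\to\infty$ so slowly that $\varepsilon_k:=t_k/\tau_{j(k)}\to0$, and put $g_k:=(1-\varepsilon_k)h_k+w_{j(k)}$. For large $k$, the point $\bar x+t_kg_k$ is a convex combination of $\bar x+t_kh_k$ and $\bar x+\tau_{j(k)}w_{j(k)}$. Further, $\{g_k\}$ generates $(h+w,\Lambda)$, and $\dual\varphi{g_k}=(1-\varepsilon_k)\dual\varphi{h_k}$.
\end{proof}

\begin{theorem}[No-Gap Condition for Polyhedric Sets and Arbitrary Hessians]
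Let $C$ be polyhedric at $\bar x$ and let $\KK$ be a linear space. Then quadratic growth holds if and only if \eqref{eq:NDC} holds and $J''>0$ on $\KK\setminus\{0\}$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:poly} with $w=\pm h$ gives $S(h,\Lambda)=J''(h)+S(0,\Lambda)$ for $h\in\KK$, and $S(0,0)=0$. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:NDC}.
\end{proof}

Finally, let $C=G^{-1}(K)$, where $G\in C^2(X;\R^m)$ and $K\subset\R^m$ is closed and convex. We write $G'$ and $G''$ for the derivatives at $\bar x$, and $\TT$ for the tangent cone to $K$ at $G(\bar x)$. For $e\in\TT$, put
\[
\TT^2(e):=\{y\in\R^m:\dist(G(\bar x)+te+\tfrac12t^2y,K)=o(t^2)\text{ as }t\searrow0\}.
\]
We assume Robinson's condition $G'X-\R_+(K-G(\bar x))=\R^m$. We also assume that $K$ is \emph{second-order regular} at $G(\bar x)$. This means that $\dist(y_k,\TT^2(e))\to0$ whenever $G(\bar x)+t_ke+\frac12t_k^2y_k\in K$, $t_k\searrow0$ and $t_ky_k\to0$.

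The following facts are standard \cite[Theorems~2.87 and~3.9, Corollary~2.91, Proposition~3.34]{BS}. We have $\dist(x,C)=O(\dist(G(x),K))$ near $\bar x$, and $\KK=\{h:G'h\in\TT,\ \dual\varphi h=0\}$. The multiplier set
\[
\LL:=\{\lambda\in\R^m:\ \lambda\cdot e\le0\ \ \forall e\in\TT,\quad\varphi+(G')^*\lambda=0\}
\]
is non-empty, convex and compact. The set $\TT^2(e)$ is non-empty and convex, and $\TT^2(e)+\TT\subset\TT^2(e)$.

For $\lambda\in\LL$ and $h\in\KK$, put
\[
L''_\lambda:=J''+\lambda\cdot G'',\qquad q_\lambda(h):=-\sup\{\lambda\cdot y:y\in\TT^2(G'h)\}.
\]
Since $\lambda\cdot G'h=0$, we have $0\le q_\lambda(h)<\infty$. Let $\BB$ be spanned by $N$, $J''$ and the components of $G''$.

\begin{lemma}\label{lem:sor}
For $h\in\KK$ and $\Lambda\in\DD_0$, we have
\[
\Qh(h,\Lambda)=\max_{\lambda\in\LL}\,\bigl(q_\lambda(h)+\lambda\cdot w\bigr),\qquad\text{where }w:=G''(h)+\Lambda(G'')\in\R^m.
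\]
\end{lemma}
\begin{proof}
Along an admissible sequence generating $(h,\Lambda)$,
\[
K\ni G(\bar x+t_kh_k)=G(\bar x)+t_kG'h+\tfrac12t_k^2y_k,\qquad y_k=\tfrac2{t_k}G'(h_k-h)+w+o(1),
\]
and $t_ky_k\to0$. Regularity gives $\limsup\lambda\cdot y_k\le-q_\lambda(h)$ for $\lambda\in\LL$. Since $\lambda\cdot y_k=-\frac2{t_k}\dual\varphi{h_k}+\lambda\cdot w+o(1)$, this proves ``$\ge$''.

Put $V(w'):=\inf\{\dual\varphi r:G'r+w'\in\TT^2(G'h)\}$ for $w'\in\R^m$. This function is convex. Robinson's condition gives $V<\infty$, and $V(w')\ge\lambda\cdot w'$ for any $\lambda\in\LL$. Hence $V$ has a subgradient $\lambda$ at $w$, and
\[
\dual\varphi r\ge V(w)+\lambda\cdot(y-G'r-w)\qquad\forall r\in X,\ y\in\TT^2(G'h).
\]
Varying $r$, and adding elements of $\TT$ to $y$, we find $\lambda\in\LL$ and $V(w)\le q_\lambda(h)+\lambda\cdot w$.

It remains to show $\Qh(h,\Lambda)\le V(w)$. Let $g_k\rightharpoonup0$ have defect $\Lambda$. Since $\ker G'$ has finite codimension, we may assume after projecting that $G'g_k=0$, and hence $\dual\varphi{g_k}=0$. Let $G'r+w\in\TT^2(G'h)$, $t_k\searrow0$ and $x_k:=\bar x+t_k(h+g_k)+\frac12t_k^2r$. Then $\dist(G(x_k),K)=o(t_k^2)$. A correction of size $o(t_k^2)$ therefore moves $x_k$ into $C$, which gives $\Qh(h,\Lambda)\le\dual\varphi r$.
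\end{proof}

\begin{theorem}[No-Gap Condition for Finitely Many Constraints]\label{thm:sor}
In the above situation, quadratic growth holds if and only if for every $h\in\KK\setminus\{0\}$ there is $\lambda\in\LL$ such that
\[
L''_\lambda\text{ is a Legendre form}\qquad\text{and}\qquad q_\lambda(h)+L''_\lambda(h)>0.
\]
At a local minimizer, the same holds with ``weakly lower semicontinuous'' in place of ``a Legendre form'' and ``$\ge$'' in place of ``$>$''.
\end{theorem}
\begin{proof}
The cone $\DD_0$ is convex. Indeed, let weakly null sequences $g_k$ and $g_k'$ have defects $\Lambda$ and $\Lambda'$. If $j(k)$ grows fast enough, the mixed terms tend to zero for the finitely many forms spanning $\BB$, so $g_k+g'_{j(k)}$ has defect $\Lambda+\Lambda'$.

Let $0\le c\le\bar c$ with $c$ finite, and let $h\in\KK$. By Theorem~\ref{thm:nec} and Lemma~\ref{lem:sor},
\[
\inf_{\Lambda\in\DD_0}\max_{\lambda\in\LL}\bigl[q_\lambda(h)+(L''_\lambda-cN)(h)+\Lambda(L''_\lambda-cN)\bigr]\ge0 .
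\]
The bracket is affine in $\Lambda$, and concave and upper semicontinuous in $\lambda$. As $\LL$ is compact, the minimax theorem \cite{Sion} provides one $\lambda$ for which it is non-negative for all $\Lambda$. Since $\DD_0$ is a cone, it follows that $q_\lambda(h)+L''_\lambda(h)\ge c\norm h^2$ and that $\Lambda(L_\lambda''-cN)\ge0$ on $\DD_0$. The latter says that $L''_\lambda-cN$ is weakly lower semicontinuous. For $c>0$, it follows that $L''_\lambda$ is a Legendre form.

Conversely, a Legendre form satisfies $\Lambda(L''_\lambda)>0$ for all $\Lambda\in\DD_0\setminus\{0\}$. The stated condition thus gives $S(h,\Lambda)>0$ whenever $h\ne0$. If $\DD_0\ne\{0\}$, then $\dim X=\infty$ and $\KK\supset\ker G'\neq\{0\}$. So some $L''_\lambda$ is a Legendre form, and $S(0,\Lambda)>0$ for $\Lambda\ne0$. Theorem~\ref{thm:main} applies.
\end{proof}

The corresponding result \cite[Theorem~5.11]{CW} allows more general spaces, but assumes weak-$\star$ continuity of $G''$, lower semicontinuity of $J''$ and \eqref{eq:NDC}. For polyhedral $K$, the restriction to multipliers with lower semicontinuous Hessians goes back to Milyutin and Dmitruk, see \cite{Dmitruk}.

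\section{Two Classes of Control Problems}\label{sec:examples}

In this section, $\Omega\subset\R^d$ is bounded and open. Both applications use variations on small ellipsoids. For a unit vector $n$ and $\varepsilon\in(0,1]$, let $E_{n,\varepsilon}$ be the image of the unit ball under $T:=I-(1-\varepsilon)\,n\otimes n$. Let $m$ be a continuous even function on the unit sphere $\mathbb S^{d-1}$, extended homogeneously of degree zero, and let $m(D)$ be the associated Fourier multiplier. The Fourier transform of the indicator of a ball is radial, so Plancherel's theorem gives
\begin{equation}\label{eq:plate}
\frac1{|E|}\int_Em(D)\one_E\dd x=\frac1{|\mathbb S^{d-1}|}\int_{\mathbb S^{d-1}}m(T^{-1}\xi)\dd\xi
\end{equation}
for every translated and dilated copy $E$ of $E_{n,\varepsilon}$. The right-hand side is continuous in $\varepsilon$ and tends to $m(n)$ as $\varepsilon\to0$.

\subsection{Box Constraints and Singular Integral Hessians}

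Let $X=L^2(\Omega)$, $C=\{u:|u|\le1\}$, $\bar x=\bar u$ and $\varphi\in C(\bar\Omega)$. Functions are extended by zero outside $\Omega$. By \cite{Tartar,Gerard}, every weakly null sequence $\{g_k\}$ has a subsequence with an \emph{H-measure}. This is a finite measure $\mu\ge0$ on $\bar\Omega\times\mathbb S^{d-1}$, even in the second variable, such that
\[
\int_\Omega\zeta g_k\,m(D)g_k\dd x\to\int\zeta(x)m(\xi)\dd\mu
\]
for all $\zeta\in C(\bar\Omega)$ and all $m$ as above. The sequence $\{\zeta g_k\}$ then has the H-measure $\zeta^2\mu$.

We say that a bounded quadratic form $B$ has the \emph{symbol} $a\in C(\bar\Omega\times\mathbb S^{d-1})$, even in $\xi$, if $B(g_k)\to\int a\dd\mu$ for all such sequences. Examples are finite sums of the forms displayed above plus a compact form. Let $\BB$ consist of all forms with a symbol. Countable dense families of $\zeta$ and $m$ provide $\BB_0$, and defects can be identified with H-measures.

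\begin{theorem}[Explicit No-Gap Condition for Box Constraints]\label{thm:box}
Every finite even measure $\mu\ge0$ is a defect, and
\begin{equation}\label{eq:boxQ}
\Qh(h,\mu)=\int|\varphi|\dd\mu\qquad\forall h\in\KK.
\end{equation}
If $J''$ has the symbol $a$, then quadratic growth holds if and only if
\[
J''>0\ \text{ on }\KK\setminus\{0\}\qquad\text{and}\qquad|\varphi(x)|+a(x,\xi)>0\ \text{ on }\bar\Omega\times\mathbb S^{d-1}.
\]
The non-strict inequalities are necessary for local optimality.
\end{theorem}
\begin{proof}
The first-order condition gives $\bar u=-\operatorname{sign}\varphi$ on $\{\varphi\neq0\}$, and $\varphi h=0$ for $h\in\KK$. Admissible sequences satisfy $|h_k|\le2/t_k$. Hence
\[
\frac2{t_k}\int_\Omega\varphi h_k\dd x=\frac2{t_k}\int_\Omega|\varphi||h_k|\dd x\ge\int_\Omega|\varphi|h_k^2\dd x\to\int|\varphi|\dd\mu .
\]

For the converse, Lemma~\ref{lem:poly} allows us to take $h=0$. By Lemma~\ref{lem:lsc} and weak-$\star$ density, it suffices to treat finite sums
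\[
\mu=\sum_im_i\,\delta_{x_i}\otimes\tfrac12(\delta_{n_i}+\delta_{-n_i}),
\]
where $m_i>0$ and the $x_i\in\Omega$ are distinct Lebesgue points of $\bar u$. Choose $s_i\in\{-1,1\}$ with $v_i:=s_i-\bar u(x_i)\ne0$. Let $t_k=1/k$, and let $E_{i,k}$ be the copy of $E_{n_i,\varepsilon_k}$ with centre $x_i$ and volume $m_it_k^2/v_i^2$. We let $\varepsilon_k\to0$ so slowly that both the diameter of $E_{i,k}$ and the mean of $|\bar u-\bar u(x_i)|^2$ over $E_{i,k}$ tend to zero.

Replace $\bar u$ by $s_i$ on $E_{i,k}$. The difference quotients satisfy $h_k=\sum_iv_it_k^{-1}\one_{E_{i,k}}+o(1)$ in $L^2$. Localizing near each $x_i$ and using \eqref{eq:plate}, we see that their H-measure is $\mu$. Moreover,
\[
\frac2{t_k}\int_\Omega\varphi h_k\dd x\to\sum_i\frac{2m_i\varphi(x_i)}{v_i}=\int|\varphi|\dd\mu,
\]
because $v_i=2\operatorname{sign}\varphi(x_i)$ if $\varphi(x_i)\neq0$. This proves \eqref{eq:boxQ}. Thus $S(h,\mu)=J''(h)+\int(|\varphi|+a)\dd\mu$ for $h\in\KK$, and Theorem~\ref{thm:main} gives the rest.
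\end{proof}

Here $J''$ is weakly lower semicontinuous only if $a\ge0$. Although $Q$ vanishes on $\KK$, the box has enough curvature to compensate for any symbol $a>-|\varphi|$. The use of layers to realize extremal H-measures is familiar from \cite{Kohn}, and quadratic functionals of this type arise in small-amplitude optimal design \cite{AG}.

\subsection{No-Gap Conditions for Controls in the Leading Coefficient}

We include the state equation in the admissible set.

\begin{assumption}[Setting for Controls in the Coefficient]\label{asm:coef}
Let $d\ge2$, $0<\alpha<\beta$ and $f\in H^{-1}(\Omega)$. Let $X=L^2(\Omega)\times H_0^1(\Omega)$ with $\norm{(h,z)}^2=\int_\Omega h^2+|\nabla z|^2\dd x$, and
\[
C=\{(u,y)\in X:\ \alpha\le u\le\beta,\ -\dive(u\nabla y)=f\}.
\]
Write $\bar x=(\bar u,\bar y)$ and $\varphi=(\varphi_u,\varphi_y)\in L^2(\Omega)\times H^{-1}(\Omega)$. Define $\bar p\in H_0^1(\Omega)$ and $\psi$ by
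\[
-\dive(\bar u\nabla\bar p)=\varphi_y,\qquad\psi:=\varphi_u-\nabla\bar y\cdot\nabla\bar p.
\]
We assume that $\bar u$, $\varphi_u$, $\nabla\bar y$ and $\nabla\bar p$ are continuous on $\bar\Omega$, and that $\psi\,(s-\bar u)\ge0$ in $\bar\Omega$ for all $s\in[\alpha,\beta]$.
\end{assumption}

Let $(u,y)=\bar x+t(h,z)\in C$ with $t>0$. Subtracting the state equations, and then testing with $\bar p$, we find
\begin{equation}\label{eq:identity}
\dive(u\nabla z+h\nabla\bar y)=0,\qquad
\frac2t\dual\varphi{(h,z)}=\int_\Omega\frac2t\,\psi h-2h\,\nabla z\cdot\nabla\bar p\dd x .
\end{equation}
The first identity gives $\alpha\norm{\nabla z}_{L^2}\le\norm{\nabla\bar y}_{L^\infty}\norm h_{L^2}$. Quadratic growth in $X$ is therefore the same as quadratic growth of the reduced objective in $L^2(\Omega)$. The second identity shows that the sign condition on $\psi$ is Assumption~\ref{asm:standing}(iii).

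For $h\in L^2(\Omega)$, let $z_h\in H_0^1(\Omega)$ solve $\dive(\bar u\nabla z_h+h\nabla\bar y)=0$. We put
\begin{gather*}
q(h):=-2\int_\Omega h\,\nabla z_h\cdot\nabla\bar p\dd x,\\
\KK_u:=\{h\in L^2(\Omega):\ h\ge0\text{ on }\{\bar u=\alpha\},\ h\le0\text{ on }\{\bar u=\beta\},\ \psi h=0\}.
\end{gather*}
Let $\BB$ consist of the forms
\begin{equation}\label{eq:class}
(h,z)\mapsto\int_\Omega\gamma h^2+\sigma|\nabla z|^2\dd x+B_c(h,z),
\end{equation}
where $\gamma,\sigma\in C(\bar\Omega)$ have arbitrary signs and $B_c$ is a weakly continuous quadratic form. The defect of $(h_k,z_k)\rightharpoonup(h,z)$ is then the pair $(\mu,\nu)$ of measures on $\bar\Omega$ obtained as the weak-$\star$ limits of $|h_k-h|^2$ and $|\nabla(z_k-z)|^2$.

The elementary defects will be indexed by the compact set
\[
\NN:=\bar\Omega\times[\alpha,\beta]\times\{\omega\in\R^d:|\omega|\le1\},
\]
whose elements $(x,s,\omega)$ we call \emph{needles}. With all functions evaluated at $x$, we put
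\begin{gather*}
v:=s-\bar u,\qquad Z:=\frac{|\nabla\bar y|\,\omega-\nabla\bar y}{2s},\qquad\pi(x,s):=\sup_{\delta>0}\frac{2|\psi|}{|v|+\delta},\\
\kappa:=\pi(x,s)-2Z\cdot\nabla\bar p,\qquad\rho:=-\frac{v|Z|^2+Z\cdot\nabla\bar y}{\bar u}.
\end{gather*}
We will see that $\kappa$ and $\rho$ are the contributions to the curvature and to $\nu$ of a small inclusion with coefficient $s$ at $x$, per unit mass of $\mu$. The parameter $\omega$ encodes the shape of the inclusion.

As $\omega$ varies, $Z$ ranges over the ball $\{s|Z|^2+Z\cdot\nabla\bar y\le0\}$. In particular, $\rho\ge|Z|^2$. We have $\pi=2\psi/v$ if $v\neq0$, $\pi=0$ if $\psi=0$, and $\pi=\infty$ otherwise. The function $\rho$ is continuous on $\NN$, and $\kappa$ is lower semicontinuous and bounded below. Finally, let
\[
\WW:=\{(\gamma,\sigma)\in C(\bar\Omega)^2:\ \kappa+\gamma+\sigma\rho\ge0\text{ on }\NN\}.
\]

To bound $\Qh$ from below, we add a multiple of a div--curl product to the integrand in \eqref{eq:identity}. This is the translation method from the theory of composites; see \cite{Grabovsky} for two-phase problems with gradient-dependent costs. The point of the next lemma is that one multiplier works for all values of $s$ at once.

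\begin{lemma}\label{lem:multiplier}
Let $\gamma,\sigma\in C(\bar\Omega)$ satisfy $\kappa+\gamma+\sigma\rho>0$ on $\NN$. Then there is $\lambda\in C(\bar\Omega)$ such that, with $\infty\cdot0:=0$,
\begin{equation}\label{eq:pointwise}
(\pi(x,s)+\gamma)\,g^2-2g\,Z\cdot\nabla\bar p+\sigma|Z|^2+\lambda\,\bigl(s|Z|^2+g\,Z\cdot\nabla\bar y\bigr)\ge0
\end{equation}
for all $x\in\bar\Omega$, $s\in[\alpha,\beta]$, $g\in\R$ and $Z\in\R^d$.
\end{lemma}
\begin{proof}
The left-hand side equals $ag^2+g\,w\cdot Z+b|Z|^2$, where
\[
a:=\pi+\gamma,\qquad w:=\lambda\nabla\bar y-2\nabla\bar p,\qquad b:=\sigma+\lambda s.
\]
Fix $x$ and put $\lambda_0:=-\sigma/\bar u$. For $\lambda=\lambda_0$, $g=1$ and $s|Z|^2+Z\cdot\nabla\bar y\le0$, this expression is $\kappa+\gamma+\sigma\rho$ and hence positive. Taking $Z=0$ shows $a>0$.

The set $I:=\{s:\pi(x,s)<\infty\}$ is an interval. It equals $[\alpha,\beta]$ if $\psi(x)=0$. Otherwise, $\bar u(x)$ is an endpoint of $[\alpha,\beta]$, and only this endpoint is missing. For $s\in I$, consider
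\[
\Delta(s,\lambda):=4ab-|w|^2.
\]
This function is concave in $\lambda$. Since $b=(\lambda-\lambda_0)\bar u+\lambda v$ and $\pi v=2\psi$, we have
\[
ab=(\lambda-\lambda_0)\,\bar u\,\pi(x,s)+2\lambda\psi+\gamma b .
\]
For $\lambda>\lambda_0$, it follows that $\Delta$ is convex in $s$ and tends to $\infty$ at a missing endpoint.

\emph{Step 1 (One Value of $s$).} We show that for each $s\in I$ there is $\lambda>\lambda_0$ with $\Delta(s,\lambda)>0$. If $\nabla\bar y(x)=0$, every large $\lambda$ will do. Otherwise we use the S-lemma \cite{PT}: if $P_1,P_2$ are quadratic polynomials on $\R^d$, $P_2$ takes a negative value and $P_1\ge0$ on $\{P_2\le0\}$, then $P_1+\ell P_2\ge0$ on $\R^d$ for some $\ell\ge0$. Take $P_2=s|Z|^2+Z\cdot\nabla\bar y$. As $\{P_2\le0\}$ is compact, we obtain $\varepsilon>0$ and $\lambda\ge\lambda_0$ with
\[
a+w\cdot Z+b|Z|^2\ge\varepsilon\qquad\forall Z\in\R^d.
\]
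Thus $b\ge0$ and $\Delta\ge4\varepsilon b$. If $b=0$, then $w=0$ and $\partial_\lambda\Delta=4as>0$. In either case, a slightly larger $\lambda$ has the required properties.

\emph{Step 2 (All Values of $s$).} By Step~1, the behaviour at a missing endpoint and the compactness of $[\alpha,\beta]$, there are $\lambda_1,\dots,\lambda_l>\lambda_0$ and $\delta>0$ with $\max_i\Delta(\cdot,\lambda_i)\ge\delta$ on $I$. The convex set
\[
\{\eta\in\R^l:\ \exists s\in I\text{ with }\eta_i\ge\Delta(s,\lambda_i)\text{ for all }i\}
\]
does not meet $(-\infty,\delta)^l$. Separation yields weights $\theta_i\ge0$ with $\sum_i\theta_i=1$ and $\sum_i\theta_i\Delta(\cdot,\lambda_i)\ge\delta$ on $I$. By concavity, $\lambda_x:=\sum_i\theta_i\lambda_i$ satisfies $\Delta(\cdot,\lambda_x)\ge\delta$ on $I$. For $\lambda=\lambda_x$, we therefore have
\begin{equation}\label{eq:definite}
b>0\quad\text{and}\quad a>\frac{|w|^2}{4b}\qquad\forall s\in[\alpha,\beta].
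\end{equation}
This includes a missing endpoint, where $a=\infty$ and $b=(\lambda_x-\lambda_0)\bar u$.

\emph{Step 3 (All Points $x$).} As functions of $(x,s)$, $a$ is lower semicontinuous and $b,w$ are continuous. Hence \eqref{eq:definite}, and with it \eqref{eq:pointwise}, holds with the constant $\lambda_x$ in a neighbourhood of $x$. Since \eqref{eq:pointwise} is affine in $\lambda$, a partition of unity on $\bar\Omega$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:lower}
If $\Qh((h,z),(\mu,\nu))<\infty$, then $h\in\KK_u$, $z=z_h$, and
\[
\Qh((h,z),(\mu,\nu))\ge q(h)-\int\gamma\dd\mu-\int\sigma\dd\nu\qquad\forall(\gamma,\sigma)\in\WW .
\]
\end{proposition}
\begin{proof}
Take an admissible sequence that generates the pair and along which $\frac2{t_k}\dual\varphi{(h_k,z_k)}$ is bounded above. The controls $u_k:=\bar u+t_kh_k$ are uniformly bounded and converge to $\bar u$ in $L^2$. Therefore $(u_k-\bar u)F\to0$ in $L^2$ for every fixed $F\in L^2$. Passing to the limit in \eqref{eq:identity} gives $z=z_h$ and $\int_\Omega\psi h\dd x\le0$. The sign conditions on $h_k$ and the inequality $\psi h_k\ge0$ pass to the weak limit, so $h\in\KK_u$.

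Put $g_k:=h_k-h$ and $w_k:=z_k-z$. Then
\[
\dive\bigl(u_k\nabla w_k+g_k\nabla\bar y+(u_k-\bar u)\nabla z\bigr)=0.
\]
Test this equation with $\lambda w_k$ for $\lambda\in C^1(\R^d)$. Since $w_k\to0$ and $(u_k-\bar u)\nabla z\to0$ in $L^2$, we obtain
\begin{equation}\label{eq:divcurl}
\int_\Omega\lambda\,\bigl(u_k|\nabla w_k|^2+g_k\nabla w_k\cdot\nabla\bar y\bigr)\dd x\to0.
\end{equation}
The bracket is bounded in $L^1$, so \eqref{eq:divcurl} extends to all $\lambda\in C(\bar\Omega)$.

On $\{\psi\neq0\}$ we have $g_k=h_k=(u_k-\bar u)/t_k$. Hence $\frac2{t_k}\psi h_k=\pi(\cdot,u_k)g_k^2$ a.e.\ in $\Omega$. By \eqref{eq:identity} and weak convergence,
\[
\frac2{t_k}\dual\varphi{(h_k,z_k)}=q(h)+\int_\Omega\pi(\cdot,u_k)g_k^2-2g_k\nabla w_k\cdot\nabla\bar p\dd x+o(1).
\]
Apply Lemma~\ref{lem:multiplier} to $(\gamma+\varepsilon,\sigma)$, insert $(s,g,Z)=(u_k,g_k,\nabla w_k)$, integrate, and use \eqref{eq:divcurl}. This shows that the lower limit of the last integral is at least $-\int(\gamma+\varepsilon)\dd\mu-\int\sigma\dd\nu$. Let $\varepsilon\searrow0$.
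\end{proof}

We now show that this bound is sharp. A needle is called \emph{regular} if $x\in\Omega$, $s\ne\bar u(x)$ and $|\omega|<1$. We need the classical fact that the Newtonian potential of a homogeneous ellipsoid (the logarithmic potential if $d=2$) is a quadratic polynomial inside the ellipsoid, see, e.g., \cite{KL}.

\begin{lemma}\label{lem:ellipsoid}
For every regular needle $(x,s,\omega)$, there are an ellipsoid $E$ and a field $F$ in the $L^2$-closure of $\nabla C_c^\infty(\R^d)$ such that
\[
F=Z\text{ on }E,\qquad\int_{\R^d}|F|^2=\rho\,|E|,\qquad
\dive\bigl((\bar u(x)+v\one_E)F+\one_E\nabla\bar y(x)\bigr)=0\text{ in }\R^d.
\]
Here $\bar u(x)$ and $\nabla\bar y(x)$ are frozen constants.
\end{lemma}
\begin{proof}
If $\nabla\bar y(x)=0$, take $F=0$. Otherwise put $P:=vZ+\nabla\bar y(x)$. Since $|\omega|<1$, we have $\bar u(x)|Z|^2+Z\cdot P<0$. This says that $-\bar u(x)Z$ lies in the open ball $U$ that has the segment $[0,P]$ as a diameter.

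Let $\Pi$ be the orthogonal projection onto the $L^2$-closure of $\nabla C_c^\infty(\R^d)$. Its Fourier multiplier is $\xi\otimes\xi/|\xi|^2$. For $E=E_{n,\varepsilon}$, the fact quoted above gives $\Pi(P\one_E)=MP$ on $E$ with a constant matrix $M$, which can be computed from \eqref{eq:plate}. It has trace one and commutes with all orthogonal maps fixing $n$. Hence
\[
MP=(1-\vartheta)\,\frac Pd+\vartheta\,(n\cdot P)\,n,
\]
where $\vartheta$ depends only on $\varepsilon$. It is continuous in $\varepsilon$, vanishes for $\varepsilon=1$ and tends to one as $\varepsilon\to0$. Because $d\ge2$, the point $P/d$ lies in $U$, and $(n\cdot P)n$ runs through all of $\partial U$. We can therefore choose $n$ and $\varepsilon$ such that $MP=-\bar u(x)Z$.

The field $F:=-\bar u(x)^{-1}\Pi(P\one_E)$ then equals $Z$ on $E$. The flux in the statement is
\[
\bar u(x)F+P\one_E=(I-\Pi)(P\one_E),
\]
which is divergence free and orthogonal to $F$. The orthogonality gives $\bar u(x)\int|F|^2=-|E|\,P\cdot Z=\bar u(x)\rho\,|E|$.
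\end{proof}

\begin{lemma}\label{lem:upper}
Let $h\in\KK_u$ satisfy $\alpha\le\bar u+th\le\beta$ for some $t>0$. Let $(x_i,s_i,\omega_i)$ be finitely many regular needles with distinct $x_i$, and let $m_i>0$. Put
\[
\mu:=\sum_im_i\delta_{x_i},\qquad\nu:=\sum_im_i\rho_i\delta_{x_i}.
\]
Then $((h,z_h),(\mu,\nu))\in\DD$ and $\Qh((h,z_h),(\mu,\nu))\le q(h)+\sum_im_i\kappa_i$.
\end{lemma}
\begin{proof}
Let $E_i$ and $F_i$ be given by Lemma~\ref{lem:ellipsoid}, and let $t_k\searrow0$. Define $r_{i,k}>0$ by requiring that $E_{i,k}:=x_i+r_{i,k}E_i$ has volume $m_it_k^2/v_i^2$. For large $k$, put $u_k:=s_i$ on $E_{i,k}$ and $u_k:=\bar u+t_kh$ elsewhere. Let $\bar x+t_k(h_k,z_k)\in C$ be the point with control $u_k$. Finally, set
\[
g_{i,k}:=\frac{v_i}{t_k}\one_{E_{i,k}},\qquad F_{i,k}:=\frac{v_i}{t_k}F_i\Bigl(\frac{\cdot-x_i}{r_{i,k}}\Bigr).
\]
Both sequences are weakly null in $L^2$. Their squared moduli concentrate at $x_i$, with masses $m_i$ and $m_i\rho_i$, respectively. The continuity of $\bar u$ and the boundedness of $h$ give $h_k=h+\sum_ig_{i,k}+o(1)$ in $L^2$.

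Approximating each $F_i$ by gradients of test functions and rescaling, we find $\tilde z_k\in H_0^1(\Omega)$ with
\[
\nabla\tilde z_k=\nabla z_h+\sum_iF_{i,k}+o(1)\quad\text{in }L^2.
\]
By the concentration and the continuity of $\bar u$ and $\nabla\bar y$, we have in $L^2$
\[
u_k\nabla\tilde z_k+h_k\nabla\bar y=\bigl[\bar u\nabla z_h+h\nabla\bar y\bigr]
+\sum_i\bigl[(\bar u(x_i)+v_i\one_{E_{i,k}})F_{i,k}+g_{i,k}\nabla\bar y(x_i)\bigr]+o(1).
\]
Each square bracket is divergence free. Subtracting the equation for $z_k$ in \eqref{eq:identity} and testing with $\tilde z_k-z_k$ shows that $\nabla(\tilde z_k-z_k)\to0$ in $L^2$.

Hence $\{(h_k,z_k)\}$ generates the stated pair. Since $\psi h=0$ and $F_i=Z_i$ on $E_i$,
\begin{align*}
\frac2{t_k}\int_\Omega\psi h_k\dd x&\to\sum_i\frac{2m_i\psi(x_i)}{v_i},\\
-2\int_\Omega h_k\nabla z_k\cdot\nabla\bar p\dd x&\to q(h)-2\sum_im_i\,Z_i\cdot\nabla\bar p(x_i).
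\end{align*}
The claim follows from \eqref{eq:identity}.
\end{proof}

\begin{theorem}[Extended Curvature for Controls in the Coefficient]\label{thm:formula}
Under Assumption~\ref{asm:coef}, we have
\[
\Qh((h,z),(\mu,\nu))=q(h)+\sup_{(\gamma,\sigma)\in\WW}\Bigl(-\int\gamma\dd\mu-\int\sigma\dd\nu\Bigr)
\]
for all pairs in $\DD$ with $h\in\KK_u$ and $z=z_h$. At all other pairs, $\Qh=\infty$.
\end{theorem}
\begin{proof}
Let $\Gamma$ be the weak-$\star$ closure of the set of triples $(\mu,\nu,\tau)$ with $\mu,\nu$ as in Lemma~\ref{lem:upper} and $\tau\ge\sum_im_i\kappa_i$. The weak-$\star$ topology is metrizable on the finite non-negative measures on $\bar\Omega$, so $\Gamma$ is also the sequential closure. By truncation, the directions $h$ of Lemma~\ref{lem:upper} are dense in $\KK_u$. Lemmas~\ref{lem:upper} and~\ref{lem:lsc} therefore show that
\begin{equation}\label{eq:Gamma}
\Qh((h,z_h),(\mu,\nu))\le q(h)+\tau\qquad\forall h\in\KK_u,\ (\mu,\nu,\tau)\in\Gamma,
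\end{equation}
and that the pairs on the left belong to $\DD$.

The regular needles form an open set on which $\kappa$ and $\rho$ are continuous. Coinciding points $x_i$ can thus be moved apart, and $\Gamma$ is a convex cone. It contains $(\delta_x,\rho\delta_x,\kappa)$ for every needle with $\kappa<\infty$. To see this, first move $s$ away from $\bar u(x)$ if the two coincide; in that case $\psi(x)=0$, so $\pi$ stays zero. Then perturb $x$ and $\omega$ to obtain a regular needle.

Suppose that $(\mu,\nu,\tau)\notin\Gamma$. By the Hahn--Banach theorem, there are $\gamma,\sigma\in C(\bar\Omega)$ and $\theta\ge0$ with
\[
\theta\kappa+\gamma+\sigma\rho\ge0\ \text{ on }\{\kappa<\infty\},\qquad
\theta\tau+\int\gamma\dd\mu+\int\sigma\dd\nu<0 .
\]
Both properties persist if we replace $(\theta,\gamma)$ by $(\theta+\varepsilon,\gamma-\varepsilon\min_\NN\kappa)$ with small $\varepsilon>0$. After scaling, we may thus assume $\theta=1$. Then $(\gamma,\sigma)\in\WW$, and $\tau$ is smaller than the supremum in the theorem. Consequently, if this supremum is finite and we call it $\tau$, then $(\mu,\nu,\tau)\in\Gamma$. Now \eqref{eq:Gamma} gives ``$\le$'', and Proposition~\ref{prop:lower} gives the remaining claims.
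\end{proof}

Inserting this into Theorem~\ref{thm:main} leads to the result announced in the introduction.

\begin{theorem}[Explicit No-Gap Condition for Controls in the Coefficient]\label{thm:coef}
Let Assumption~\ref{asm:coef} hold, and let $J''$ be of the form \eqref{eq:class}. Then quadratic growth holds if and only if
\begin{alignat}{2}
J''(h,z_h)-2\int_\Omega h\,\nabla z_h\cdot\nabla\bar p\dd x&>0&\qquad&\forall h\in\KK_u\setminus\{0\},\label{eq:SSC}\\
\kappa+\gamma+\sigma\rho&>0&&\text{on }\NN.\label{eq:W}
\end{alignat}
At a local minimizer, both inequalities hold with ``$\ge$''.
\end{theorem}
\begin{proof}
Let $c\in\R$ and $\bar c\ge c$. We combine Theorem~\ref{thm:nec} with \eqref{eq:Gamma}. The triple $(0,0,0)$ gives $q(h)+J''(h,z_h)\ge c\norm{(h,z_h)}^2$. The triples $(\delta_x,\rho\delta_x,\kappa)$ with $h=0$ give $\kappa+\gamma+\sigma\rho\ge c(1+\rho)$. This proves both necessity statements.

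Conversely, assume \eqref{eq:SSC} and \eqref{eq:W}. By lower semicontinuity and the compactness of $\NN$, we have $(\gamma-c,\sigma-c)\in\WW$ for some $c>0$. Wherever $S<\infty$, Proposition~\ref{prop:lower} yields $h\in\KK_u$, $z=z_h$ and
\[
S((h,z_h),(\mu,\nu))\ge q(h)+J''(h,z_h)+c\,(\mu+\nu)(\bar\Omega).
\]
The right-hand side is positive unless the pair is zero, so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}~
\begin{enumerate}
\item For $\sigma=0$, we can minimize over $\omega$, and \eqref{eq:W} becomes
\[
\pi(x,s)+\gamma>\frac{|\nabla\bar y||\nabla\bar p|-\nabla\bar y\cdot\nabla\bar p}{s}\qquad\text{on }\bar\Omega\times[\alpha,\beta].
\]
By compactness, this is equivalent to \eqref{eq:introW}.
\item Nothing is assumed about the shape of the active sets or about strict complementarity, and \eqref{eq:SSC} involves the ordinary critical cone rather than an enlarged one.
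\end{enumerate}
\end{remark}

We close with an example in which neither \eqref{eq:old} nor coercivity of the second variation gives the right answer.

\begin{example}
Let $\Omega$ be the unit ball, $f\equiv d$, $\alpha<1<\beta$ and $\gamma>0$, and consider
\[
J(u,y)=\frac\gamma2\norm{u-u_d}_{L^2}^2-\int_\Omega fy\dd x,\qquad u_d(x)=1+\frac{|x|^2}\gamma.
\]
For $\bar u\equiv1$, we find $\bar y=-\bar p=\frac12(1-|x|^2)$, $\psi=0$ and $\KK_u=L^2(\Omega)$. Testing the equation for $z_h$ with $z_h$ gives
\[
q(h)=-2\norm{\nabla z_h}_{L^2}^2\ge-2\norm h_{L^2}^2.
\]
The second variation in \eqref{eq:SSC} is thus coercive for $\gamma>2$. Condition \eqref{eq:W} reads $\gamma>2/\alpha$.

By Theorem~\ref{thm:coef}, quadratic growth holds exactly for $\gamma>2/\alpha$. For $2<\gamma<2/\alpha$, the control $\bar u$ is not even an $L^2$-local minimizer, despite the coercivity. On the other hand, there are needles with $\kappa<0$. Since $\Gamma$ is a cone, \eqref{eq:Gamma} and Lemma~\ref{lem:basic}(iv) give $Q=-\infty$ on the whole critical cone. Hence \eqref{eq:old} fails for every $\gamma$.
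\end{example}

\section{Conclusion}\label{sec:conclusion}

Once the curvature of the admissible set may depend on the defect of a sequence, the no-gap theorem of \cite{CW} holds for every closed set and every bounded Hessian. The non-degeneracy condition is the part of the new condition that lives over the zero direction. In the examples of Section~\ref{sec:examples}, it becomes a pointwise inequality of Weierstrass type.

Our explicit results have two limitations. They concern scalar controls, and they require continuity: of $\varphi$ in Theorem~\ref{thm:box}, and of $\bar u$, $\varphi_u$, $\nabla\bar y$, $\nabla\bar p$ in Theorem~\ref{thm:coef}. Theorem~\ref{thm:main} also applies to matrix-valued coefficients and to coefficients that jump across an interface, but we have not computed $\Qh$ in those cases.

\end{document}
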